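# ON THE PRICE OF LOW MEASURED ATTENTION RANK: LOSS AND ACCURACY BOUNDS FOR STOCHASTICALLY ROUNDED OR LIPSCHITZ TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Experiments suggest that Transformers perform worse when their attention matrices have low numerical rank. Known lower bounds do not explain this. They concern ranks imposed by the architecture, whereas the measured rank belongs to a full softmax matrix that changes with the input. We prove that the measured rank does limit performance, for arbitrary weights, temperatures and feedforward maps, when attention has finite-precision inputs and stochastically rounded outputs. Let $n$ be the sequence length, and let $\bar r$ be the rank averaged over heads and data, counted at a threshold of $n^{-3/2}$ times the rounding step. Up to factors polynomial in the depth, the number of heads, the head dimension, the bits of precision and $\log n$, we show that (i) any part of the sequence receives at most $\bar r+1$ bits from the rest, which gives a lower bound on language-modeling loss for any data distribution and determines the rank needed for selection targets; (ii) a classifier can be simulated to small constant error with $\sqrt{n(\bar r+1)}$ qubits of communication, although $\Omega(n)$ classical bits may be needed at rank two; and (iii) for each $2\le t\le n/6$, there is an explicit binary task on which the best advantage over guessing at mean rank at most $r\in[2,t]$ is $r/t$. The limits on loss and accuracy extend to Lipschitz Transformers in exact arithmetic, with a threshold exponentially small in the depth and with accuracy counted at a margin.

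## 1 INTRODUCTION

The rank of the attention matrix is a common diagnostic for Transformers. One runs the model on data, computes the singular values of each $n\times n$ attention matrix, and counts those above a small threshold. The count is often well below $n$, which has motivated cheaper replacements for attention (Wang et al., 2020; Xiong et al., 2021).

Anonymous (n.d.) argued that this number also governs performance. In BERT and GPT-2 models, a lower mean rank went with a higher loss. On a synthetic selection task, accuracy became nearly perfect once the attention rank exceeded the rank of the target. The theorem of that paper bounds the expected rank of hardmax attention by about $0.63n$, for Gaussian weights and orthonormal inputs. The link between rank and performance remained an experimental observation.

Proving such a link is harder than it is for linear attention, where all information passes through a small sum of fixed features. A softmax head has no such bottleneck. Its singular vectors depend on the whole input and can themselves carry information. For example, a head of rank two can compare two long lists and detect a single common item. Three questions follow.

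1. Does a low measured rank force a high loss, whatever the weights and the feedforward maps?
2. How much attention rank does a target of a given rank require?
3. Does rank matter in classification, where the output is a single bit?

We answer these questions for Transformers with $L$ layers of $H$ heads of dimension $d_h$, with $p$-bit queries, keys and values and stochastically rounded head outputs. In the summary below, $b=p+\lceil\log(nd_hLH)\rceil$, and the rank threshold is at most $n^{-3/2}$ times the rounding step. The theorems also cover larger thresholds.

1. **Rank bounds information**: Given the rounding randomness, the hidden states on any set of positions can be reconstructed exactly from the tokens at those positions and a message of expected length $O(LHd_hb(\bar r+1))$ (Theorem 1).
2. **Rank bounds loss**: The excess loss of a causal language model is at least the mutual information between past and future, minus this length and the cost of one token. Selecting $R$ uniform tokens from an alphabet $\Sigma$ at other positions requires $LHd_hb(\bar r+1)=\Omega(R\log|\Sigma|)$ (Theorem 2).
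3. **Rank bounds quantum communication**: A classifier can be simulated to small constant error with $\sqrt{n(\bar r+1)}\cdot\mathrm{poly}(L,H,d_h,b)$ qubits (Theorem 3). This yields unconditional lower bounds for classical networks.
4. **A rank–accuracy law**: On an explicit task with a parameter $t\le n/6$, accuracy is at most $1/2+\mathrm{poly}(L,H,d_h,b)(\bar r+1)/t$ (Theorem 4). For $t=n/6$ the tokens are uniform, and accuracy $2/3$ requires mean rank $n^{1-o(1)}$ whenever $L,H,d_h,p=n^{o(1)}$.
5. **Matching constructions**: For $3\le d_h\le n$ and at least logarithmic precision, the selection bound is attained up to a constant factor, and the rank–accuracy law up to the polynomial factor (Propositions 2 and 3).

Section 2 reviews earlier work. Section 3 defines the model, treats sequence prediction, and extends the bounds to exact arithmetic. Section 4 treats classification, and Section 5 gives the constructions. Complete proofs are in the appendix.

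**Notations.** Vectors and matrices are bold, $[n]=\{1,\dots,n\}$ with $n\ge2$, and $S^c=[n]\setminus S$. The submatrix with rows $S$ and columns $S'$ is $\mathbf A[S,S']$. The number of singular values of $\mathbf A$ exceeding $\epsilon$ is $\operatorname{rank}_\epsilon(\mathbf A)$. We write $\log$ for the binary logarithm, $\operatorname{Ent}$ for entropy, $I$ for mutual information, and $\operatorname{kl}(\alpha\|\beta)$ for the relative entropy of two Bernoulli laws. The letters $C$ and $c$ denote positive absolute constants whose values may change.

## 2 Related Work

Several different quantities are called attention rank. Bhojanapalli et al. (2020), Amsel et al. (2024) and Yoon (2026) study the rank of the query–key weights. Dong et al. (2021) study the rank of token representations. For the attention matrix itself, Hayase et al. (2025) determine the spectrum at initialization, and Sui et al. (2026) bound the rank needed to approximate a single matrix. These last two works do not bound the loss of the surrounding network.

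Communication arguments give lower bounds for one softmax layer (Sanford et al., 2023; Bhattamishra et al., 2024) and for decoders of small depth (Chen et al., 2024). At larger depth they apply to architectures with a built-in bottleneck, such as state-space models (Jelassi et al., 2024) and kernel attention (Sanford et al., 2024). Two results are closest to our Section 3. Opazo (2026) bounds the information passed by finite-precision kernel attention with $r$ features by roughly $LHrd_hp$ bits. Chen et al. (2025) show that the state of a language model must grow with the mutual information between past and future. A softmax Transformer meets their condition automatically, because its state is the entire key–value cache.

We obtain bounds of this kind for full softmax attention, with the measured rank in place of the number of features or the state size. To our knowledge, neither these bounds nor the connection with quantum communication was known. The tools come from other areas. Representing attention by a few keys is the idea behind Nyström methods (Xiong et al., 2021), and we select keys by the argument of de Hoog & Mattheij (2007) and Avron & Boutsidis (2013). Our protocol uses weighted majority (Littlestone & Warmuth, 1994) and distributed quantum search (Buhrman et al., 1998). Using quantum search to find the next wrong guess is due to Kothari (2014) and Lin & Lin (2016). Lemma 7 is a distributional counterpart of the lower bound of Razborov (2003), and it follows his approach of reducing to a polynomial in one variable.

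## 3 Attention Rank in Sequence Prediction

### 3.1 Formulations

The input $\mathbf x=(x_1,\dots,x_n)$ has an arbitrary distribution over sequences from a finite alphabet $\Sigma$, with $|\Sigma|\ge2$. Let $\mathbb G=2^{-p}\mathbb Z\cap[-1,1]$, where $p\ge1$ is an integer.

The *state* of position $i$ consists of $x_i$ and all head outputs delivered to that position in earlier layers. In each head, the vectors $\mathbf q_i,\mathbf k_i,\mathbf v_i\in\mathbb G^{d_h}$ are arbitrary functions of $i$ and its state. The prediction at $i$ is an arbitrary function of $i$ and its final state. This allows any embedding width, positional encoding, normalization, residual connection and feedforward network.

A head computes

$$w_{ij}=\mu_{ij}\exp(\mathbf q_i^\top\mathbf k_j/T),\qquad A_{ij}=\frac{w_{ij}}{\sum_{j'}w_{ij'}},\qquad \mathbf o_i=\sum_jA_{ij}\mathbf v_j. \tag{1}$$

Here $T>0$ is the temperature. The fixed nonnegative matrix $(\mu_{ij})$ has no zero row and represents masks and positional biases. The model is *causal* if $\mu_{ij}=0$ for $j>i$ in every head.

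Each head has a rounding step $\sigma\in\{2^{-1},\dots,2^{-p}\}$. It delivers to position $i$ the vector $\mathbf z_i$ with coordinates

$$z_{ia}=\operatorname{rd}(o_{ia},\xi_{ia}),\qquad \operatorname{rd}(o,\xi):=\sigma\lfloor o/\sigma+\xi\rfloor. \tag{2}$$

The variables $\xi_{ia}$ of all heads, denoted together by $\boldsymbol\xi$, are independent, uniform on $[0,1)$, and independent of the data. This is ordinary stochastic rounding, and we call the model a *rounded Transformer*.

Give each head a threshold $\epsilon\in(0,\sigma]$. For $\emptyset\ne S\subsetneq[n]$, define

$$\bar r:=\frac1{LH}\sum_{\text{heads}}\mathbb E\operatorname{rank}_\epsilon(\mathbf A),\qquad \bar r(S):=\frac1{LH}\sum_{\text{heads}}\mathbb E\operatorname{rank}_\epsilon(\mathbf A[S,S^c]). \tag{3}$$

The expectations are over the data and the rounding. The first quantity is the usual mean attention rank. The second is never larger, and it can be much smaller under a causal mask. Finally, set

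$$s:=\max_{\text{heads}}\big\lceil n(\epsilon/\sigma)^{2/3}\big\rceil,\qquad b:=p+\lceil\log(nd_hLH)\rceil,\qquad \mathcal B(S):=LHd_hb\,(\bar r(S)+s). \tag{4}$$

The term $s$ accounts for the singular values below the threshold. It equals $1$ when $\epsilon\le\sigma n^{-3/2}$. For example, $\epsilon=10^{-8}$ and $\sigma=2^{-8}$ give $s=1$ for all $n\le5000$.

### 3.2 Information and Loss

**Theorem 1.** *Fix a rounded Transformer, a data distribution and a set $\emptyset\ne S\subsetneq[n]$. There is a message $M=M(\mathbf x,\boldsymbol\xi)$, taking values in a fixed prefix-free binary code, such that*

$$\mathbb E|M|\le C\,\mathcal B(S) \tag{5}$$

*and the final states of all positions in $S$ are functions of $(M,\boldsymbol\xi,\mathbf x_S)$. If the model is causal, the function for position $i$ does not read the tokens after $i$.*

**Proof sketch.** There are three steps for each head.

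1. If $\mathbf A[S,S^c]$ has numerical rank $r$, then fewer than $r+s$ keys from $S^c$, with modified values, nearly reproduce the contribution of $S^c$ (Lemma 2).
2. The same keys nearly reproduce the softmax denominators. Taking a ratio cancels the unknown normalization of each row (Lemma 3).
3. After rounding, an expected $O(d_hs)$ coordinates are wrong. The message lists the keys, the modified values and the corrections.

**Theorem 2.** *The following hold for every rounded Transformer.*

*(a) Suppose that the model is causal and that position $i$ predicts a distribution $\hat p_i$ for $x_{i+1}$, where $(x_1,\dots,x_{n+1})$ has any law. For $1\le m<n$ and $S=\{m+1,\dots,n\}$,*

$$\sum_{i\in S}\Big(\mathbb E[-\log\hat p_i(x_{i+1})]-\operatorname{Ent}(x_{i+1}\mid\mathbf x_{\le i})\Big)\ \ge\ I(\mathbf x_{\le m};\mathbf x_{>m})-\log|\Sigma|-C\,\mathcal B(S). \tag{6}$$

*(b) Suppose that the tokens are independent and uniform, and that the target at position $i$ is $x_{\pi(i)}$ for a fixed map $\pi:[n]\to[n]$. Let $R=|\{\pi(i):\pi(i)\ne i\}|$. If every position is correct with probability at least $\alpha\ge1/|\Sigma|$, then*

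$$LHd_hb\,(\bar r+s)\ \ge\ c\,R\,\operatorname{kl}\big(\alpha\,\|\,1/|\Sigma|\big). \tag{7}$$

When $\pi$ has no fixed point, $R$ is the rank of the selection matrix $\mathbf P$ whose nonzero entries are $P_{i,\pi(i)}=1$.

The bounds also apply without rounding. Call a model an *exact $\Lambda$-Lipschitz Transformer*, where $\Lambda\ge1$, if it uses real vectors $\mathbf q_i,\mathbf k_i,\mathbf v_i\in[-1,1]^{d_h}$, delivers $\mathbf z_i=\mathbf o_i$, and has $T\ge1/\Lambda$ in every head. We also require its queries, keys, values and final logits to be $\Lambda$-Lipschitz in the maximum norm, as functions of the earlier head outputs ranging over $[-1,1]^{d_h}$.

**Proposition 1.** *For every exact $\Lambda$-Lipschitz Transformer and every $\gamma\in(0,1)$, there is a rounded Transformer with the same $L,H,d_h$ and masks, with $s=1$ and $p=O(L\log(nd_h\Lambda)+\log(1/\gamma))$, such that the following hold for all inputs and roundings. The logits of the two models differ by at most $\gamma$. The numerical rank of each attention submatrix in the rounded model is at most $\operatorname{rank}_{2^{-p}}$ of the corresponding exact submatrix.*

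Taking $\gamma=1/n$ changes the total log-loss by less than three bits. Hence (6) holds for the exact model, with this $p$, with $s=1$ and with threshold $2^{-p}$. Likewise, (7) and Theorem 4 below hold for any $\gamma$, if a prediction counts as correct only when its logit margin exceeds $2\gamma$.

### 3.3 Discussions

1. **Long-range dependence requires growing rank**: Measurements on natural language suggest that the mutual information between the two halves of a text grows like a power $n^\beta$ (Chen et al., 2025). Consider any source with this growth and a fixed alphabet. By (6), a model whose excess loss is at most half of that information must have $\bar r(S)+s=\Omega(n^\beta/(LHd_hb))$.

2. **The threshold must be below the rounding step**: Let $\mathbf P$ be a permutation matrix and take $\mathbf A=(1-\epsilon)\mathbf 1\mathbf e_1^\top+\epsilon\mathbf P$, which positional biases can realize. Then $\operatorname{rank}_\epsilon(\mathbf A)\le1$. With values $\pm1$ and $\epsilon=\sigma/2$, the outputs are the grid points $\pm1$ and $\pm(1-\sigma)$, and each reveals $v_{\pi(i)}$. So the term $s$ cannot be dropped.

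3. **Deterministic rounding would not suffice**: In the same example, replace $\mathbf e_1$ by $(\mathbf e_1+\mathbf e_2)/2$ and give these two positions the values $0$ and $\sigma$. Then $o_i-\sigma/2=\epsilon(v_{\pi(i)}-\sigma/2)$. Rounding to the nearest grid point reveals each of the other bits, however small $\epsilon$ is.

## 4 Attention Rank in Classification

Theorem 1 says nothing about a one-bit label, since the message depends on the whole input and could simply contain the label. For classification, we show that two parties holding different parts of the input can carry out the computation with little communication.

**Formulations.** A *classifier* is a rounded Transformer whose prediction at one fixed position is a label in $\{\pm1\}$. Alice holds $\mathbf x_{S^c}$ and Bob holds $\mathbf x_S$. In a *quantum protocol*, they have unlimited local computation and shared randomness, but no prior entanglement. They exchange qubits one at a time in a fixed order, and one of them measures a label. Set

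$$\Phi:=(LH)^2d_h^3b^5 .$$

**Theorem 3.** *Fix a classifier, a data distribution, a set $\emptyset\neq S\subsetneq[n]$ and a number $Q>0$. There is a quantum protocol with shared randomness $\boldsymbol\xi$ that exchanges at most $Q$ qubits on every input and satisfies*

$$\mathbb P(\text{the protocol and the classifier disagree})\le\frac1n+\frac{C\,\Phi\,n\,(\bar r+s)}{Q^2}. \tag{8}$$

*The probability is over the data, the rounding and the measurements. One may replace $\bar r$ by $\max\{\bar r(S),\bar r(S^c)\}$.*

**Proof sketch.** The parties simulate one head at a time.

1. Bob can evaluate any single row of the head by exchanging $O(d_hb)$ bits with Alice (Lemma 4).
2. Each possible short summary of Alice's keys predicts all of Bob's rows, and one summary is nearly always right. A weighted vote over summaries therefore makes few mistakes (Lemma 5).
3. Quantum search finds the next mistake at distance $g$ with about $\sqrt g$ row evaluations. Thus $G$ mistakes among $n$ rows cost about $\sqrt{n(G+1)}$ evaluations.

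Theorem 3 turns distributional lower bounds on quantum communication into lower bounds on attention rank. We apply it to a family of tasks of adjustable difficulty.

**Agreement parity.** Let $n=2m$, $\Sigma=\{0,1,2\}$ and $1\le t\le m/3$. The pairs $(x_i,x_{m+i})$, $i\in[m]$, are independent. With probability $\theta=t/m$, a pair is uniform over the three equal pairs. Otherwise it is uniform over the six unequal pairs. The label is $+1$ if the number of equal pairs is even, and $-1$ otherwise. The expected number of equal pairs is $t$. When $t=m/3$, all tokens are independent and uniform.

**Theorem 4.** *On agreement parity with parameter $t$, every classifier satisfies*

$$\mathbb P(\text{the label is correct})\le\frac12+\frac{C\,\Phi\,(\bar r+s)}{t}. \tag{9}$$

**Remark 1.** *Theorem 3 has no classical analogue with $o(n)$ bits. Encode two subsets of $[m]$ by writing $0$ for a member, and $1$ in the first half or $2$ in the second half for a nonmember. If the sets share at most one element, Proposition 3 below, with $r=t$, decides whether they are disjoint using attention matrices of numerical rank at most two. For a suitable distribution on such inputs, every classical protocol with small constant error needs $\Omega(m)$ bits (Razborov, 1992). The classical simulations used for kernel attention therefore cannot be extended to measured rank.*

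**The rank hierarchy.** Suppose that $s=1$ and $L,H,d_h,p=n^{o(1)}$, and fix $0<\beta<\beta'<1$. On the task with $t=n^{\beta'}$, every classifier of mean rank at most $n^\beta$ has accuracy at most $1/2+o(1)$. By Proposition 3, three layers of mean rank at most $n^{\beta'}$ solve the same task exactly. Subpolynomially many extra layers or heads cannot compensate for a polynomial loss of rank, even with feedforward networks of unlimited size.

## 5 Matching Constructions

In this section, $\nu=\lceil\log n\rceil$, $\sigma=2^{-p}$, and $\epsilon\in(0,\sigma]$ is arbitrary. The heads have no mask or positional bias, and their temperature is sufficiently small.

### 5.1 High-Rank Selection Targets

**Task.** The target is $x_{\pi(i)}$ at position $i$, as in Theorem 2(b), with $R\ge1$.

**Model and hyperparameters.** A single head averages groups of tokens. The tokens of a group occupy different digits of the value vector.

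**Proposition 2.** *Let $3\le d_h\le n$ and $p\ge2(\nu+\lceil\log|\Sigma|\rceil+2)$. A rounded Transformer with $L=H=1$ computes the target for all inputs and roundings, with*

$$\operatorname{rank}_\epsilon(\mathbf A)\le1+\frac{4R\log|\Sigma|}{d_hp}. \tag{10}$$

*If $s=1$, the least value of $LH(\bar r+1)$ that permits accuracy $3/4$ at every position is $\Theta\big(1+R\log|\Sigma|/(d_hp)\big)$.*

### 5.2 Agreement Parity

**Task.** The task is that of Theorem 4.

**Model and hyperparameters.** We take $L=3$, $H=1$, $d_h=3$ and $p\ge2\nu+4$. A position attends to its partner when their tokens agree, and to a common default group otherwise. The last layer counts the agreements. The first layer switches the comparison on for a chosen fraction of inputs.

**Proposition 3.** *For every $r\in[1,t]$, there is a classifier with these hyperparameters, with $\bar r\le1+r/3$ and with accuracy at least $1/2+r/(6t)$. For $r=t$, it is correct on every input, and the numerical rank of each head is at most one plus the number of equal pairs.*

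### 5.3 Discussions

The experiments of Anonymous (n.d.) suggest that the attention rank should exceed the target rank. In our model, Proposition 2 gives the correct form of this rule: one unit of attention rank serves $\Theta(d_hp/\log|\Sigma|)$ units of target rank. Proposition 3 shows that (9) has the right dependence on $\bar r$ and $t$. We do not know the optimal factor in place of $\Phi$.

These results concern long contexts. The lower bounds are informative only when $n$ is large compared with $LHd_hb$, or with $\Phi$ for classification, so they do not account numerically for experiments at $n=100$. They also give necessary conditions only. A high rank does not guarantee a low loss.

## 6 Conclusion

For stochastically rounded Transformers, and for exact Lipschitz Transformers at a finer threshold, a low mean numerical rank of the attention matrices limits what the network can do. It bounds the information exchanged between parts of a sequence, and hence the quality of sequence prediction. Through quantum communication, it also bounds classification accuracy.

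The bounds hold for all weights, so they apply at every stage of training. It remains to explain why training changes the rank so little in experiments. Combined with our results, such an explanation would bound the final performance in terms of the initial rank.

## References

Noah Amsel, Gilad Yehudai, and Joan Bruna. On the benefits of rank in attention layers. *arXiv:2407.16153*, 2024.

Anonymous. On the efficiency of Transformers: The effect of attention rank. Manuscript under double-blind review, n.d.

Haim Avron and Christos Boutsidis. Faster subset selection for matrices and applications. *SIAM Journal on Matrix Analysis and Applications*, 34(4), 2013.

Satwik Bhattamishra, Michael Hahn, Phil Blunsom, and Varun Kanade. Separations in the representational capabilities of Transformers and recurrent architectures. *arXiv:2406.09347*, 2024.

Srinadh Bhojanapalli, Chulhee Yun, Ankit Singh Rawat, Sashank Reddi, and Sanjiv Kumar. Low-rank bottleneck in multi-head attention models. In *ICML*, 2020.

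Michel Boyer, Gilles Brassard, Peter Høyer, and Alain Tapp. Tight bounds on quantum searching. *Fortschritte der Physik*, 46, 1998.

Harry Buhrman, Richard Cleve, and Avi Wigderson. Quantum vs. classical communication and computation. In *STOC*, 1998.

Lijie Chen, Binghui Peng, and Hongxun Wu. Theoretical limitations of multi-layer Transformer. *arXiv:2412.02975*, 2024.

Zhuo Chen, Oriol Mayné i Comas, Zhuotao Jin, Di Luo, and Marin Soljačić. L²M: Mutual information scaling law for long-context language modeling. *arXiv:2503.04725*, 2025.

Frank de Hoog and Robert Mattheij. Subset selection for matrices. *Linear Algebra and its Applications*, 422, 2007.

Yihe Dong, Jean-Baptiste Cordonnier, and Andreas Loukas. Attention is not all you need: Pure attention loses rank doubly exponentially with depth. In *ICML*, 2021.

Lov Grover. A fast quantum mechanical algorithm for database search. In *STOC*, 1996.

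Tomohiro Hayase, Benoît Collins, and Ryo Karakida. Gaussian equivalence for self-attention: Asymptotic spectral analysis of attention matrix. *arXiv:2510.06685*, 2025.

Samy Jelassi, David Brandfonbrener, Sham Kakade, and Eran Malach. Repeat after me: Transformers are better than state space models at copying. In *ICML*, 2024.

Robin Kothari. An optimal quantum algorithm for the oracle identification problem. In *STACS*, 2014.

Ilan Kremer. *Quantum Communication*. Master's thesis, Hebrew University of Jerusalem, 1995.

Cedric Yen-Yu Lin and Han-Hsuan Lin. Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester. *Theory of Computing*, 12, 2016.

Nick Littlestone and Manfred Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2), 1994.

Vicente Opazo. Three tokens force exponential feature rank in nonnegative kernel attention. *arXiv:2608.11427*, 2026.

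Alexander Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 106(2), 1992.

Alexander Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 67(1), 2003.

Clayton Sanford, Daniel Hsu, and Matus Telgarsky. Representational strengths and limitations of Transformers. *arXiv:2306.02896*, 2023.

Clayton Sanford, Daniel Hsu, and Matus Telgarsky. Transformers, parallel computation, and logarithmic depth. *arXiv:2402.09268*, 2024.

Yuhe Sui, Jianing Zhang, and Yingzhi Tang. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. *arXiv:2608.28150*, 2026.

Sinong Wang, Belinda Z. Li, Madian Khabsa, Han Fang, and Hao Ma. Linformer: Self-attention with linear complexity. *arXiv:2006.04768*, 2020.

Yunyang Xiong, Zhanpeng Zeng, Rudrasis Chakraborty, Mingxing Tan, Glenn Fung, Yin Li, and Vikas Singh. Nyströmformer: A Nyström-based algorithm for approximating self-attention. In *AAAI*, 2021.

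Andrew Yao. Quantum circuit complexity. In *FOCS*, 1993.

Byeong Hoon Yoon. The entropic bound for Transformers: Why static rank fails and attention-native rank recovers. *arXiv:2607.23050*, 2026.

## A Appendix

The first lemma controls errors from rounding and division. For $\beta>0$, let $\operatorname{ratio}(\alpha,\beta)$ be $\alpha/\beta$ clipped to $[-1,1]$. For $\beta\le0$, let it be $0$. Multiplying both arguments by a positive number does not change it.

**Lemma 1.** *Let $o,o'\in[-1,1]$ and $e,e'\in\mathbb R$, and let $\xi$ be uniform on $[0,1)$. Then*

$$\mathbb P\big(\operatorname{rd}(o,\xi)\ne\operatorname{rd}(o',\xi)\big)\le\frac{|o-o'|}{\sigma},\qquad |\operatorname{ratio}(o+e,1+e')-o|\le4(|e|+|e'|). \tag{11}$$

*Proof.* The variable $\operatorname{rd}(o,\xi)$ is nondecreasing in $o$ and has mean $o$. For $o\ge o'$, the difference of the two roundings is therefore a nonnegative integer multiple of $\sigma$ with mean $o-o'$. Markov's inequality gives the first bound.

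If $|e'|\le1/2$, the error in the second bound is at most $|e-oe'|/(1+e')\le2(|e|+|e'|)$. Otherwise it is at most $2\le4|e'|$. □

The next lemma uses the removal argument of de Hoog & Mattheij (2007) and Avron & Boutsidis (2013).

**Lemma 2.** *Let $\mathbf U\in\mathbb R^{N\times r}$ have orthonormal columns, and let $\mathbf Y$ have $r$ rows. Suppose that $r,s\ge1$ and $r+s-1\le N$. There is a matrix $\mathbf W$ with at most $r+s-1$ nonzero rows such that $\mathbf U^\top\mathbf W=\mathbf Y$ and $\|\mathbf W\|_F^2\le(N/s)\|\mathbf Y\|_F^2$.*

*Proof.* Let $\mathbf u_j^\top$ be the rows of $\mathbf U$. Consider a set $J\subseteq[N]$ for which $\mathbf G_J=\sum_{j\in J}\mathbf u_j\mathbf u_j^\top$ is invertible. Let $\mathbf W_J$ have rows $\mathbf u_j^\top\mathbf G_J^{-1}\mathbf Y$ for $j\in J$, and zero rows elsewhere. Then $\mathbf U^\top\mathbf W_J=\mathbf Y$ and

$$\phi(J):=\|\mathbf W_J\|_F^2=\operatorname{tr}(\mathbf Y^\top\mathbf G_J^{-1}\mathbf Y).$$

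For $j\in J$, put $\tau_j=\mathbf u_j^\top\mathbf G_J^{-1}\mathbf u_j\in[0,1]$ and $\alpha_j=\|\mathbf Y^\top\mathbf G_J^{-1}\mathbf u_j\|_2^2$. We have $\sum_j(1-\tau_j)=|J|-r$ and $\sum_j\alpha_j=\phi(J)$. If $|J|>r$, some $j$ therefore has $\tau_j<1$ and $\alpha_j/(1-\tau_j)\le\phi(J)/(|J|-r)$. By the Sherman–Morrison formula, $\mathbf G_{J\setminus\{j\}}$ is invertible and

$$\phi(J\setminus\{j\})=\phi(J)+\frac{\alpha_j}{1-\tau_j}\le\phi(J)\,\frac{|J|-r+1}{|J|-r}.$$

Start from $\phi([N])=\|\mathbf Y\|_F^2$ and remove indices until $r+s-1$ remain. The factors telescope to $(N-r+1)/s\le N/s$. □

Fix a head and a set $S$. A *summary* $\omega$ consists of a set $J\subseteq S^c$ and, for each $j\in J$, a key $\tilde{\mathbf k}_j\in\mathbb G^{d_h}$ and two vectors $\mathbf c_j,\mathbf c_j'\in\mathbb R^{d_h}$. The entries of these two vectors must be multiples of $\sigma/n$ in $[-2nd_h,2nd_h]$. Writing $|J|$ followed by these data gives a prefix-free code of length

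$$\operatorname{len}(\omega)\le Cd_hb(|J|+1).$$

For $i\in S$, put $\tilde w_{ij}=\mu_{ij}\exp(\mathbf q_i^\top\tilde{\mathbf k}_j/T)$. The summary predicts $\hat z_{ia}=\operatorname{rd}(\hat o_{ia},\xi_{ia})$, where

$$\hat o_{ia}=\operatorname{ratio}\Big(\sum_{j\in S}w_{ij}v_{ja}+\sum_{j\in J}\tilde w_{ij}c_{ja},\ \ \sum_{j\in S}w_{ij}+\sum_{j\in J}\tilde w_{ij}c'_{ja}\Big). \tag{12}$$

This prediction depends only on $\omega$, $\boldsymbol\xi$ and the states in $S$.

**Lemma 3.** *Fix the queries, keys and values of a head, and let $r=\operatorname{rank}_\epsilon(\mathbf A[S,S^c])$. There is a summary $\omega^*$, depending only on these vectors, with $\operatorname{len}(\omega^*)\le Cd_hb(r+s)$. Over the rounding of this head, the expected number of pairs $(i,a)\in S\times[d_h]$ with $\hat z_{ia}\ne z_{ia}$ is at most $24d_hs$.*

*Proof.* Write $\mathbf A'=\mathbf A[S,S^c]$. Let the columns of $\mathbf U$ be its right singular vectors with singular values above $\epsilon$. Let $\mathbf V'$ have rows $(\mathbf v_j^\top,1,\dots,1)\in\mathbb R^{2d_h}$ for $j\in S^c$, so that $\|\mathbf V'\|_F^2\le2nd_h$.

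There is a matrix $\mathbf W$ with at most $r+s-1$ nonzero rows such that

$$\mathbf U^\top\mathbf W=\mathbf U^\top\mathbf V',\qquad\|\mathbf W\|_F\le\sqrt{n/s}\,\|\mathbf V'\|_F.$$

Indeed, if $r=0$, take $\mathbf W=\mathbf 0$. If $r+s-1\ge|S^c|$, take $\mathbf W=\mathbf V'$ and use $s\le n$. In the remaining case, apply Lemma 2 with $\mathbf Y=\mathbf U^\top\mathbf V'$.

The columns of $\mathbf W-\mathbf V'$ are orthogonal to those of $\mathbf U$. Hence

$$\|\mathbf A'(\mathbf W-\mathbf V')\|_F\le\epsilon\|\mathbf W-\mathbf V'\|_F\le2\epsilon\sqrt{n/s}\,\sqrt{2nd_h}.$$

The matrix on the left has at most $2nd_h$ entries. By Cauchy–Schwarz, their absolute values sum to at most $4d_h\epsilon n^{3/2}s^{-1/2}$. This is at most $4d_h\sigma s$, because (4) gives $\epsilon n^{3/2}\le\sigma s^{3/2}$.

The entries of $\mathbf W$ are bounded by $\|\mathbf W\|_F\le2nd_h$. Round them toward zero to multiples of $\sigma/n$, obtaining $\tilde{\mathbf W}$. Each row of $\mathbf A'$ is nonnegative with sum at most one, so each entry of $\mathbf A'\mathbf W$ changes by at most $\sigma/n$. Thus the absolute entries of $\mathbf E=\mathbf A'(\tilde{\mathbf W}-\mathbf V')$ sum to at most $6d_h\sigma s$.

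Let $\omega^*$ consist of the indices of the nonzero rows of $\tilde{\mathbf W}$, the true keys at those indices, and those rows as $(\mathbf c_j,\mathbf c_j')$. Dividing both arguments in (12) by $\sum_{j\in[n]}w_{ij}$ gives

$$\hat o_{ia}=\operatorname{ratio}(o_{ia}+E_{ia},\,1+E_{i,d_h+a}).$$

By the second bound in Lemma 1, $\sum_{i,a}|\hat o_{ia}-o_{ia}|\le24d_h\sigma s$. The first bound completes the proof. □

The queries, keys and values of a head are independent of that head's rounding variables. We may therefore apply Lemma 3 conditionally during a run of the network.

The next three lemmas prepare the protocol. They also hold with the two parties exchanged.

**Lemma 4.** *Suppose that Bob knows the states in $S$ and Alice knows those in $S^c$. For $i\in S$, one message from Bob and one reply from Alice, each of $O(d_hb)$ bits, let Bob compute a vector $\tilde{\mathbf z}_i$. Over the rounding of this head, $\mathbb P(\tilde{\mathbf z}_i\ne\mathbf z_i)\le1/(2n^2LH)$.*

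We call this exchange a *probe* of row $i$. As in Bhattamishra et al. (2024), we rescale by the largest weight to avoid large exponentials.

*Proof.* Let $\eta=\sigma/(16n^2d_hLH)$. Bob sends $(i,\mathbf q_i)$. Alice chooses $j^*\in S^c$ maximizing $w_{ij}$ and sets $w^*=w_{ij^*}$. She sends $j^*$, $\mathbf k_{j^*}$, and approximations within $\eta$ of

$$\sum_{j\in S^c}\frac{w_{ij}}{w^*}\qquad\text{and}\qquad\sum_{j\in S^c}\frac{w_{ij}v_{ja}}{w^*},\quad a\in[d_h].$$

If $w^*=0$, she sends zeros for these numbers. They lie in $[-n,n]$, so each takes $O(b)$ bits.

Bob computes $w^*$, multiplies the numbers by it, adds his own terms, and applies $\operatorname{ratio}$. Since $w^*\le\sum_jw_{ij}$, he obtains $\tilde o_{ia}=\operatorname{ratio}(o_{ia}+e,1+e')$ with $|e|,|e'|\le\eta$. He sets $\tilde z_{ia}=\operatorname{rd}(\tilde o_{ia},\xi_{ia})$. By Lemma 1, the error probability is at most $8d_h\eta/\sigma=1/(2n^2LH)$. □

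**Lemma 5.** *Suppose that Bob knows $\boldsymbol\xi$ and the states in $S$. He predicts the vectors $\mathbf z_i$, $i\in S$, in order, and is told the true vector after each mistake. There is a deterministic rule that changes its predictions only after a mistake and makes an expected number of mistakes at most $Cd_hb(r+s)$, with $r$ as in Lemma 3.*

*Proof.* We use the weighted majority rule of Littlestone & Warmuth (1994). Give each summary $\omega$ the weight $2^{-\operatorname{len}(\omega)}$. The total weight is at most one by Kraft's inequality. For each row, predict a vector supported by the largest weight, breaking ties in a fixed order. After a mistake, halve the weight of every summary that was wrong on that row.

At a mistake, the true vector is supported by at most half of the weight. The total weight is therefore multiplied by at most $3/4$. If the rule makes $G$ mistakes and $\omega^*$ is wrong on $k$ rows, then

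$$2^{-\operatorname{len}(\omega^*)-k}\le(3/4)^G.$$

Thus $G\le3(\operatorname{len}(\omega^*)+k)$, and Lemma 3 gives the claim. □

**Lemma 6.** *(i) [Grover (1996); Boyer et al. (1998); Buhrman et al. (1998)] Suppose that Bob can compute any chosen one of $k$ bits by sending Alice one message and receiving one reply. Suppose that both are deterministic and have at most $w$ bits. For $0<\delta\le1/2$, he can decide whether any of the $k$ bits equals one, with error at most $\delta$, using $O(w\sqrt k\log(1/\delta))$ qubits of communication.*

*(ii) [Yao (1993); Kremer (1995)] Fix the shared randomness of a quantum protocol that exchanges at most $Q$ qubits and outputs $\pm1$. Its expected output on inputs $(\mathbf x,\mathbf y)$ is a sum of at most $4^Q$ products $f(\mathbf x)f'(\mathbf y)$, where $f$ and $f'$ are complex functions of modulus at most one.*

*Proof.* For (i), quantum search decides the OR of $k$ bits with $O(\sqrt k\log(1/\delta))$ queries. To make a query, the parties run the exchange reversibly in superposition, Bob adds the resulting bit to the target register, and they undo the exchange. This costs $O(w)$ qubits.

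For (ii), expand each transmitted qubit in the standard basis. The final state becomes a sum of at most $2^Q$ terms $\boldsymbol\alpha_\tau(\mathbf x)\otimes\boldsymbol\beta_\tau(\mathbf y)$, whose factors have norm at most one. Expanding the expectation of the local output observable over pairs $(\tau,\tau')$ gives the products. □

We next bound the correlation of such a sum with agreement parity.

**Lemma 7.** *Let $F:\{0,1,2\}^m\times\{0,1,2\}^m\to[-1,1]$ be a sum of at most $4^Q$ products as in Lemma 6(ii). Let $\chi$ be the label of agreement parity, with $\theta=t/m\le1/3$. Then*

$$|\mathbb E[F\chi]|\le\exp\big(4Q\sqrt\theta-t\big). \tag{13}$$

*Proof.* For $\zeta\in\mathbb C$, let $\mathbf D_\zeta$ be the $3\times3$ matrix with diagonal entries $(1+\zeta)/9$ and off-diagonal entries $(2-\zeta)/18$. It is normal, with eigenvalues $1/3,\zeta/6,\zeta/6$. Define the polynomial

$$g(\zeta)=\sum_{\mathbf x,\mathbf y}F(\mathbf x,\mathbf y)\,\mathbf D_\zeta^{\otimes m}(\mathbf x,\mathbf y).$$

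For $\zeta\in[-1,1]$, the entries of $\mathbf D_\zeta$ form a probability distribution, so $|g(\zeta)|\le1$. Each function $f$ or $f'$ has Euclidean norm at most $3^{m/2}$. The operator norm of $\mathbf D_\zeta^{\otimes m}$ therefore gives, for all complex $\zeta$,

$$|g(\zeta)|\le4^Q\max\{1,|\zeta|/2\}^m. \tag{14}$$

The law of one pair, multiplied by $-1$ on equal pairs, has diagonal entries $-\theta/3$ and off-diagonal entries $(1-\theta)/6$. This matrix equals $(1-2\theta)\mathbf D_{\zeta_*}$, where $\zeta_*=-(1+\theta)/(1-2\theta)$. Hence

$$\mathbb E[F\chi]=(1-2\theta)^m g(\zeta_*). \tag{15}$$

Suppose first that $\theta\ge1/8$. Since $\theta\le1/3$, we have $\max\{1-2\theta,(1+\theta)/2\}\le1-\theta$. Equations (14) and (15) give

$$|\mathbb E[F\chi]|\le4^Qe^{-t}\le4^{Q\sqrt{8\theta}}e^{-t}.$$

Suppose next that $\theta<1/8$. Write $\zeta_*=-\cosh\lambda$ with $\lambda>0$. Then $\lambda^2/2\le3\theta/(1-2\theta)\le4\theta$, so $\lambda\le\sqrt{8\theta}<1<\ln3$.

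The function $h(\rho)=g((\rho+\rho^{-1})/2)$ is holomorphic for $\rho\ne0$. Its modulus is at most $1$ on $|\rho|=1$. On $|\rho|=3$, the argument of $g$ has modulus at most $5/3$, so $|h|\le4^Q$ by (14). Hadamard's three-circles theorem gives

$$|g(\zeta_*)|=|h(-e^\lambda)|\le4^{Q\lambda/\ln3}\le4^{Q\sqrt{8\theta}}.$$

By (15), we again have $|\mathbb E[F\chi]|\le4^{Q\sqrt{8\theta}}e^{-t}$. Since $\sqrt8\ln4<4$, this proves (13). □

The last lemma provides the head used in Section 5, and it uses the notation of that section.

**Lemma 8.** *Let $d_h\ge3$ and $p\ge2\nu+4$. Suppose that, as a function of its state, each position either carries a tag in $\{0,\dots,2n\}$ or is a default position, and that it requests a tag in this range. Its group is the set of positions carrying the requested tag, or the set of default positions if no position carries it. Assume that each position's group is nonempty. There is a head with the following properties.*

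*(i) Its numerical rank is at most the number of distinct groups.*

*(ii) Each position receives the mean value over its group, with error less than $2\sigma$ in each coordinate.*

*(iii) If the positions hold vectors in $\{0,\dots,2^{p-\nu-2}\}^{d_h}$, the values can be chosen so that a position knowing the size of its group recovers the exact sum of these vectors over the group.*

*Proof.* Let $\delta=2^{-\nu-1}$, and represent tag $k$ by $\lambda=k\delta\in[0,1]$. A request for $\lambda$ uses the query $(\lambda,1,\lambda^2/2-\delta^2/4)$. A position carrying $\lambda'$ uses the key $(\lambda',-\lambda'^2/2,0)$, and a default position uses $(0,0,1)$. Padded with zeros, these vectors lie in $\mathbb G^{d_h}$.

After subtracting $\lambda^2/2$, the score is $0$ for the requested tag, $-\delta^2/4$ for a default position, and at most $-\delta^2/2$ for any other tag. Thus the group is exactly the set of maximizers, with a gap of at least $\delta^2/4$.

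Let $\mathbf A^0$ be the matrix whose row $i$ is uniform on the group of $i$. Corresponding rows of $\mathbf A$ and $\mathbf A^0$ are within $2n\exp(-\delta^2/(4T))$ in $\ell^1$. Choose $T$ so that this is at most $\epsilon/\sqrt n$. Then $\|\mathbf A-\mathbf A^0\|_F\le\epsilon$, so $\operatorname{rank}_\epsilon(\mathbf A)\le\operatorname{rank}(\mathbf A^0)$, which proves (i).

The output differs from the group mean by at most $\epsilon\le\sigma$ before rounding, and rounding adds less than $\sigma$. This proves (ii).

For (iii), multiply the integer vectors by $2^{\nu+2}\sigma$ to obtain the values. The output times the group size has error less than $2n\sigma$, which is at most half of this unit. □

We can now prove the theorems and propositions.

*Proof of Theorem 1.* For each head, in layer order, the message contains the summary $\omega^*$ of Lemma 3 and a list of corrections. The list gives its own length, followed by $(i,a,z_{ia})$ for each wrongly predicted coordinate. The length and each correction take $O(b)$ bits. The resulting code is prefix-free. By Lemma 3, one head contributes an expected length of at most

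$$Cd_hb\big(\mathbb E\operatorname{rank}_\epsilon(\mathbf A[S,S^c])+s\big).$$

Summing over heads gives (5).

The decoder starts with $\mathbf x_S$. Given the states in $S$ before a layer, it evaluates (12) for each head, rounds with $\boldsymbol\xi$, and applies the corrections. This procedure is defined for every codeword and every $\mathbf x_S$. For the message just constructed, it recovers the true states by induction on the layer.

In a causal model, the terms of (12) with $j>i$ vanish. The same induction shows that, for every codeword, the decoder at position $i$ reads no token after $i$. □

*Proof of Theorem 2.* (a) Fix $\boldsymbol\xi$ and a codeword $M'$. Define a probability distribution $P_{M',\boldsymbol\xi}$ on $\mathbf x_{>m}$ as follows. The token $x_{m+1}$ is uniform. Each later token $x_{i+1}$ has the distribution predicted from the state that the decoder computes at position $i$. This is well defined because the decoder is causal.

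By Kraft's inequality, $\bar P_{\boldsymbol\xi}=\sum_{M'}2^{-|M'|}P_{M',\boldsymbol\xi}$ has total mass at most one. Since $\boldsymbol\xi$ is independent of the data, Gibbs' inequality gives

$$\operatorname{Ent}(\mathbf x_{>m})\le\mathbb E[-\log\bar P_{\boldsymbol\xi}(\mathbf x_{>m})]\le\mathbb E|M|+\log|\Sigma|+\sum_{i\in S}\mathbb E[-\log\hat p_i(x_{i+1})].$$

The second inequality keeps only the term $M'=M(\mathbf x,\boldsymbol\xi)$. Subtracting $\operatorname{Ent}(\mathbf x_{>m}\mid\mathbf x_{\le m})$ from both sides bounds the mutual information. Since

$$\operatorname{Ent}(\mathbf x_{>m}\mid\mathbf x_{\le m})\ge\sum_{i\in S}\operatorname{Ent}(x_{i+1}\mid\mathbf x_{\le i}),$$

Theorem 1 gives (6).

(b) Assume that $R\ge1$. For each of the $R$ source positions $j$, choose a reader $i\ne j$ with $\pi(i)=j$. These readers are distinct, so each position belongs to at most two of the chosen pairs. A greedy choice gives at least $R/3$ disjoint pairs. Let $S$ be their readers and $S'$ their sources.

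Given $(\mathbf x_S,\boldsymbol\xi)$, the tokens in $S'$ are still independent and uniform. Therefore

$$\mathbb E|M|\ge\operatorname{Ent}(M)\ge I(\mathbf x_{S'};M\mid\mathbf x_S,\boldsymbol\xi)\ge\sum_{j\in S'}I(x_j;M,\mathbf x_S,\boldsymbol\xi).$$

The reader's prediction of $x_j$ is a function of $(M,\mathbf x_S,\boldsymbol\xi)$. It is correct with probability at least $\alpha$, and it would be correct with probability $1/|\Sigma|$ if $x_j$ were independent of these variables. By data processing, each summand is at least $\operatorname{kl}(\alpha\|1/|\Sigma|)$. Theorem 1 and $\bar r(S)\le\bar r$ give (7). □

*Proof of Theorem 3.* **The protocol.** The parties process the heads in layer order, each keeping the states of their own positions. For one head, Bob obtains the outputs in $S$ as follows. Alice then obtains those in $S^c$ in the same way.

Bob uses the rule of Lemma 5 to predict all his remaining rows. Call a row *marked* if its prediction differs from the result of a probe. By Lemmas 4 and 6(i), he can test whether a block of $k$ rows contains a marked row, with error at most $\delta=1/(4n^2LH)$, using $O(d_hb^2\sqrt k)$ qubits.

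To find the first marked row, he tests consecutive blocks of lengths $1,2,4,\dots$, truncated at the last row. He bisects the first positive block until one row remains, and he probes that row. He accepts his predictions for the preceding rows, updates the rule with the result of the probe, and starts a new search at the next row. If no block is positive, he accepts all remaining predictions.

After the last head, the owner of the output position computes the label. Announcing the next action costs $O(1)$ bits per query. Deferring measurements and sending dummy qubits in alternation gives a fixed order of communication, at a constant factor in cost. If the budget $Q$ runs out, the protocol stops and outputs $+1$.

**Correctness.** First ignore the budget. Let $\mathcal E$ be the event that, along the true run of the classifier, the probe of every row of every head would return the true output. There are $nLH$ rows, so Lemma 4 gives $\mathbb P(\mathcal E^c)\le1/(2n)$. On $\mathcal E$, if no test errs, induction on the heads shows that the parties obtain the true states and the true label.

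Consider one search in an execution without test errors. Let $g\ge1$ be the number of rows it settles, and let $k=\lfloor\log g\rfloor$. It tests $k+1$ blocks of lengths at most $1,2,\dots,2^k$, followed by at most $k$ blocks of lengths at most $2^{k-1},\dots,1$. Thus it makes at most $2k+1\le2g$ tests and costs $O(d_hb^2\sqrt g)$ qubits.

The values of $g$ over all searches sum to $nLH$. For fixed $(\mathbf x,\boldsymbol\xi)$, the execution without errors is therefore a fixed sequence of at most $2nLH$ tests. The probability of leaving it is at most $2nLH\delta=1/(2n)$.

**Cost.** Let $G$ be the total number of mistakes made by the rule of Lemma 5 along the true run, over all heads and both parties. That lemma gives

$$\mathbb E[G+2LH]\le C\big(\mathcal B(S)+\mathcal B(S^c)\big). \tag{16}$$

On $\mathcal E$ and without test errors, there are at most $G+2LH$ searches. By Cauchy–Schwarz, their total cost is at most

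$$Cd_hb^2\sqrt{nLH\,(G+2LH)}.$$

Apply Markov's inequality to the square of this quantity. By (16), it exceeds $Q$ with probability at most

$$\frac{C\,\Phi\,n\,\big(\max\{\bar r(S),\bar r(S^c)\}+s\big)}{Q^2}.$$

Adding the two earlier error probabilities gives (8). □

*Proof of Theorem 4.* Give one half of the sequence to each party, and apply Theorem 3 with $Q=\sqrt{mt}/8$. Then $4Q\sqrt\theta=t/2$. For each fixed $\boldsymbol\xi$, Lemmas 6(ii) and 7 show that the protocol is correct with probability at most $\frac12+\frac12e^{-t/2}$. The accuracy of the classifier is therefore at most

$$\frac12+\frac12e^{-t/2}+\frac1n+\frac{C\,\Phi\,n\,(\bar r+s)}{mt}.$$

The two middle terms are each at most $1/t$. Since $n=2m$ and $\Phi s\ge1$, this proves (9). □

*Proof of Proposition 1.* Let $\Gamma$ be the least power of two that is at least $16n^2d_h\Lambda^2$. Let $p$ be the least integer with $2^p\ge2\Lambda\Gamma^L/\gamma$, and put $\sigma_\ell=\Gamma^\ell2^{-p}$ for $0\le\ell\le L$. Keep the maps of the exact model, but round its queries, keys and values to the nearest points of $\mathbb G^{d_h}$. In layer $\ell$, use the rounding step $\sigma_\ell$ and the threshold $\epsilon_\ell=\sigma_\ell n^{-3/2}$. Then $s=1$.

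We claim that all head outputs through layer $\ell$ differ from the exact ones by at most $2\sigma_\ell$. This is vacuous for $\ell=0$. Assume it for $\ell-1$. In layer $\ell$, the queries, keys and values then have error at most $3\Lambda\sigma_{\ell-1}$. The scores $\mathbf q_i^\top\mathbf k_j/T$ have error at most $6d_h\Lambda^2\sigma_{\ell-1}$.

The derivative of a softmax row $\mathbf a$ in a direction $\mathbf y$ has entries $a_j(y_j-\mathbf a^\top\mathbf y)$, and its $\ell^1$ norm is at most $2\|\mathbf y\|_\infty$. Each attention row therefore has $\ell^1$ error at most $12d_h\Lambda^2\sigma_{\ell-1}$. The output error before rounding is at most $15d_h\Lambda^2\sigma_{\ell-1}\le\sigma_\ell$, which proves the claim. The logits differ by at most $2\Lambda\sigma_L\le\gamma$.

Finally, the two attention matrices differ in operator norm by at most

$$12\sqrt n\,d_h\Lambda^2\sigma_{\ell-1}\le\epsilon_\ell-2^{-p}.$$

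The same bound holds for every submatrix. Weyl's inequality for singular values gives the comparison of ranks. □

*Proof of Proposition 2.* Encode each token in $\kappa=\lceil\log|\Sigma|\rceil$ bits. An integer in Lemma 8(iii) has room for $\lfloor(p-\nu-2)/\kappa\rfloor\ge p/(2\kappa)$ disjoint blocks of $\kappa$ bits. A vector therefore has $g\ge d_hp/(2\kappa)$ such blocks.

Partition the $R$ sources into $\lceil R/g\rceil$ groups of size at most $g$, each with its own tag. All other positions are default positions. Each source writes its token in a block of its own within its group and puts zeros elsewhere. A position with $\pi(i)\ne i$ requests the tag of $\pi(i)$, recovers the sum, and reads the relevant block. A position with $\pi(i)=i$ requests the first tag and outputs its own token. By Lemma 8, the rank is at most $\lceil R/g\rceil$. Since $\kappa\le2\log|\Sigma|$, this gives (10).

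For the lower bound, note first that $LH(\bar r+1)\ge1$. If $LH>n$, then $LH>R\log|\Sigma|/(d_hp)$ already. Otherwise $b\le p+3\nu\le3p$, and the bound follows from (7) and $\operatorname{kl}(3/4\,\|\,1/|\Sigma|)\ge\frac16\log|\Sigma|$. □

*Proof of Proposition 3.* Let $k\ge0$ be the least integer with $3^{-k}\le r/t$. Then $k\le m$ and $3^{-k}>r/(3t)$. All three layers use Lemma 8.

In the first layer, every position carries and requests the tag $0$. By Lemma 8(iii), each position learns how many of $x_1,\dots,x_k$ are nonzero. Call the input *active* if this count is zero. This event has probability $3^{-k}$. It is independent of the set of equal pairs, because each $x_i$ is uniform whether or not its pair is equal.

In the second layer, position $i\le m$ carries the tag $3(i-1)+x_i$ and the value $\mathbf e_1$. The positions in the second half are default positions with value $\mathbf 0$. On active inputs, position $m+i$ requests the tag $3(i-1)+x_{m+i}$. All other requests are for the unused tag $2n$. Thus position $m+i$ learns whether the input is active and $x_i=x_{m+i}$. The rank is at most one on inactive inputs, and at most one plus the number of equal pairs on active inputs.

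In the third layer, a single group counts these indicators. The classifier outputs $+1$ if the count is even and $-1$ otherwise.

The expected sum of the three ranks is at most $3+3^{-k}t\le3+r$. On active inputs, the label is always correct. On inactive inputs, the output is $+1$, which is correct with probability $\frac12+\frac12(1-2\theta)^m\ge\frac12$. The accuracy is therefore at least $\frac12+\frac12\,3^{-k}\ge\frac12+r/(6t)$. If $r=t$, then $k=0$ and every input is active. □
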